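\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=27mm]{geometry}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\codim}{codim}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dK}{\mathbb{K}}
\newcommand{\dB}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newenvironment{proof}{\noindent Proof.}{\hspace{\fill}$\Box$\medskip}

\begin{document}

\title{\bf Steklov Regularization and the Limits of Trajectory Methods for Multivariate Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

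\begin{abstract}
{\sf We determine when a global minimizer of a polynomial can be found by following one curve, defined by equations that depend affinely on the polynomial. Fix an even degree $d\ge4$ and a positive definite leading form. In one variable, a smoothing kernel succeeds on almost every polynomial if, and only if, its moments of order less than $d$ are those of a Steklov (box) kernel. In $n\ge2$ variables, every affine regularization with bounded trajectories fails on an open set of polynomials. Success is restored by auxiliary unknowns: the least number of equations in an affine method converging locally uniformly to the global minimizer is exactly $2n-1$, except for bivariate quartics, where it is $2$. Thus $n$ equations suffice precisely in the three cases of Hilbert's theorem on sums of squares. We also give a lower bound for nonlinear methods.}
\end{abstract}

\begin{verse} {\em Key words}\/: {\sf Global optimization, Steklov regularization, Gaussian continuation, homotopy methods, Maxwell set, quartic polynomials.}
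\end{verse}

\section{Introduction}

Averaging a function over a large window removes its small valleys. This observation underlies a long-standing approach to global optimization: smooth the objective $f$ until it is easy to minimize, and then track the minimizer while the smoothing is withdrawn. With a Gaussian window, the approach is known as the diffusion equation method~\cite{PieKosSch1989}, or Gaussian continuation. Its guarantees typically bound the value at the endpoint~\cite{MobFis2015}, or assume a favourable landscape at every scale~\cite{HazLevSha2016}.

Ar{\i}kan, Burachik and Kaya~\cite{AriBurKay2020} obtained a guarantee of another kind, valid for a whole space of polynomials. They used the {\em Steklov regularization}, the mean of $f$ over $[x-t,x+t]$, and proved that its trajectory ends at the global minimizer of a monic univariate quartic. The choice of regularization matters here, since the quadratic regularization of~\cite{ZhuZhaLiu2014} fails on quartics~\cite{AriBurKay2015}. The Gaussian analogue for univariate polynomials was studied by Wang~\cite{Wang2023}.

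The paper~\cite{AriBurKay2020} closes by asking for an extension to several variables. Burachik and Kaya~\cite{BurKay2021} averaged over cubes, with good numerical results, but found a counterexample in two variables. A counterexample disposes of one regularization only. It leaves open whether another window, a window varying with position and scale, or some entirely different homotopy would work.

In the present paper we settle this question for all regularizations that depend affinely on $f$, under the usual regularity and boundedness assumptions of homotopy methods. Theorem~\ref{thm:steklov} shows that, in one variable, the Steklov kernel is the only kernel that works in every degree. Theorem~\ref{thm:none} shows that, in two or more variables, no affine regularization works, even for quartics with a prescribed leading form. We allow trajectories to turn back in $t$ and to pass through saddles and maxima of the smoothed function. The results therefore do not follow from the familiar fact that the global minimizer of a smoothed function can jump, for which see, e.g., \cite{Jo2026}.

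We then ask how much must be added to obtain a method that does work. Theorem~\ref{thm:count} gives the exact answer: $2n-1$ affine equations are necessary and sufficient, with the single exception of bivariate quartics. The sufficiency part is an existence theorem and does not provide an efficient algorithm. Theorem~\ref{thm:nonlinear} shows that a nonlinear method with fewer equations must read a number of linear functionals of $f$ that grows with the degree. Methods that apply a nonlinear transformation to $f$ before smoothing, such as those in~\cite{JanEtAl2026}, are not affine, and Theorem~\ref{thm:none} does not concern them.

All the negative results have one source. When the values of $f$ at two local minimizers $a$ and $b$ cross, the trajectory must change its destination, so the solution curve must become singular. We prove in Lemma~\ref{lem:chord} that some combination of the equations must then be exactly $f(a)-f(b)=0$. The pairs $(a,b)$ have $2n$ degrees of freedom, whereas a regularization has the $n+1$ unknowns $(x,t)$. These numbers agree only for $n=1$, and in that case $f(a)-f(b)=0$ is the Steklov equation. The lemma is a smooth counterpart of projective biduality, whose role in optimization is described in~\cite{RosStu2010}.

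Section~\ref{sec:methods} defines the class of methods. Section~\ref{sec:ties} studies polynomials with two global minimizers. Sections~\ref{sec:uni} and~\ref{sec:multi} treat one and several variables, respectively, and Section~\ref{sec:fewest} constructs methods with the least number of equations.

\section{Trajectory Methods}
\label{sec:methods}

Fix $n\ge1$, an even integer $d\ge4$, and a positive definite form $Q$ of degree $d$ on $\dR^n$. Let $P$ be the space of polynomials of degree at most $d-1$, and put
\[
\cF:=Q+P\,,\qquad \widehat P:=\dR Q\oplus P\,.
\]
For $n=1$ and $Q=x^d$, the set $\cF$ consists of the monic polynomials. Our methods may depend on $Q$ in any way. The members of a compact subset of $\cF$ are uniformly coercive, and their critical points are bounded because $x\cdot\nabla Q=d\,Q$. Almost every $f\in\cF$ has a unique global minimizer $x^*(f)$, since the concave function $f\mapsto\min f$ is differentiable almost everywhere. We write $\cF^\circ$ for the open set of those $f$ whose Hessian is nonsingular at every global minimizer.

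Throughout, smooth means $C^\infty$. We use Sard's theorem, the Morse lemma, and the parametric transversality theorem~\cite{Hirsch1976}. The last of these states that, if the derivative of a smooth map $F(z,f)$ is onto at every zero, then for almost every $f$ the partial derivative $D_zF$ is onto at every zero of $F(\cdot,f)$. A zero at which $D_zF$ is onto is called {\em regular}, and any other zero is {\em singular}.

\begin{definition}\rm \label{def:method}
Let $N\ge1$ and $Z:=\dR^N\times(0,\infty)$, with points $z=(y,t)$. A {\em trajectory method with $N$ equations} consists of a smooth map $H:Z\times\cF\to\dR^N$, a continuous starting point $z_0:\cF\to Z$ and a continuous output map $\pi:Z\to\dR^n$, with the following properties.
\begin{itemize}
\item[(M1)] The derivative of $H$ with respect to $(z,f)$ is onto at every zero of $H$.
\item[(M2)] $H(z_0(f),f)=0$, and $D_yH(z_0(f),f)$ is invertible.
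\item[(M3)] Call the {\em trajectory} of $f$ the maximal unit-speed curve of regular zeros of $H(\cdot,f)$ that leaves $z_0(f)$ with $t$ decreasing. As $f$ ranges over a compact set, the trajectories stay in a bounded subset of $\dR^{N+1}$.
\end{itemize}
The method is {\em affine} if $H(z,\cdot)$ is affine for every $z$. In that case we extend $H(z,\cdot)$ to a linear map on $\widehat P$, whose restriction to $P$ is $D_fH$.
\end{definition}

Conditions (M1)--(M3) are those of probability-one homotopy methods~\cite{ChoMalYor1978,AllGeo1990}, with $f$ as the parameter. A trajectory is an integral curve of a unit vector field spanning $\ker D_zH$. Hence it depends continuously on $f$ over compact intervals of arc length.

\begin{algorithm} \label{algo} \
\begin{description}
\vspace*{-3mm}
\item[Step 1] Given $f$, compute $z_0(f)$.
\item[Step 2] Follow the trajectory of $f$. Let $x_f(t)$ be the value of $\pi$ at the first point where it reaches the level $t$.
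\item[Step 3] Return $\lim_{t\to0^+}x_f(t)$.
\end{description}
\end{algorithm}

\begin{definition}\rm
The method {\em succeeds} on $f$ if the trajectory reaches all small levels and Step~3 returns a global minimizer of $f$. Otherwise it {\em fails}. It is {\em exact} if it succeeds on almost every $f\in\cF$. It is {\em uniformly exact} if, in addition, after a null set is removed, the convergence in Step~3 is uniform on compact subsets of $\cF^\circ$.
\end{definition}

Uniformity means that the level at which one may stop, for a given accuracy, does not tend to zero merely because two local minimum values are close.

\begin{definition}\rm
A {\em regularization} is a smooth function $\mu(x,t,f)$ on $\dR^n\times(0,\infty)\times\cF$ such that $\nabla_x\mu$ and $\nabla_x^2\mu$ extend continuously to $t=0$, with the values $\nabla f(x)$ and $\nabla^2f(x)$. It is {\em affine} if it is affine in $f$. A trajectory method is {\em derived from} $\mu$ if $N=n$, $y=x$, $H=\nabla_x\mu$ and $\pi(x,t)=x$.
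\end{definition}

\begin{remark}\rm \label{rem:examples}
The basic affine regularizations are $f(x)+t|x|^2/2$ and
\begin{equation}\label{conv}
\mu(x,t,f)=\int f(x+ts)\,d\nu(s)\,,
\end{equation}
where the kernel $\nu$ is a probability measure with finite moments up to order $d$. They satisfy (M1), because adding $c\cdot x$ to $f$ adds $c$ to $H$. They satisfy (M3) whenever $z_0(f)$ is the only zero at its level, as it is after strict convexification. Indeed, the trajectory then cannot return to that level, and below it $\mu(\cdot,t,f)$ stays in a compact subset of $\cF$. The definition also admits signed kernels, kernels depending on $x$ and $t$, and arbitrary added penalties.
\end{remark}

\section{Polynomials with Two Global Minimizers}
\label{sec:ties}

\subsection{Properties of ties}

A {\em tie} is a polynomial in $\cF^\circ$ with exactly two global minimizers $a$ and $b$. The set $\cM$ of ties is part of what is known as the Maxwell set. Near a tie, $a$ and $b$ continue to smooth families of local minimizers $a(f)$ and $b(f)$, and no other point can be a global minimizer. Thus $\cM$ is locally the zero set of
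\[
\Delta(f):=f(a(f))-f(b(f))\,.
\]
The derivative of $\Delta$ is the {\em chord functional}
\[
C(g):=g(a)-g(b)\,.
\]
So $\cM$ is a smooth hypersurface with tangent space $\{g\in P: C(g)=0\}$. Locally it has two {\em sides}, $\Delta<0$ and $\Delta>0$. Null subsets of $\cM$ are understood with respect to its own Lebesgue measure.

For a tie $f$, put $m:=(a+b)/2$, $h:=(a-b)/2$, $A:=\nabla^2f(a)$ and $B:=\nabla^2f(b)$. If $n\ge2$, the formulas
\begin{equation}\label{schur}
A'(\alpha):=A[\alpha,\alpha]-\frac{A[\alpha,h]^2}{A[h,h]}\,,\qquad
B'(\beta):=B[\beta,\beta]-\frac{B[\beta,h]^2}{B[h,h]}
\end{equation}
define positive definite forms on $\dR^n/\dR h$. We call the tie {\em uneven} if $A'-B'$ is definite.

\begin{lemma}[Interpolation]\label{lem:hermite}
The derivatives of order at most $j$ at two distinct points $a$ and $b$ can be prescribed arbitrarily for a polynomial of degree at most $2j+1$.
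\end{lemma}
\begin{proof}
Take an affine function $\xi$ with $\xi(a)=1$ and $\xi(b)=-1$, and use $(1+\xi)^{j+1}p_1+(1-\xi)^{j+1}p_2$ with $\deg p_i\le j$. The data at $a$ determine $p_1$, and those at $b$ determine $p_2$. This works over any field of characteristic zero.
\end{proof}

\begin{lemma}[Ties]\label{lem:ties}
\begin{itemize}
\item[(a)] Ties exist. If $n\ge2$, the uneven ties form a nonempty open subset of $\cM$. If $n=2$, almost every tie is uneven.
\item[(b)] Almost every tie has only nondegenerate critical points.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Write $x=(\xi,\eta)\in\dR\times\dR^{n-1}$. By adding to $Q$ a polynomial in $\xi$ and multiples of $\eta_i$ and $\xi\eta_i$, we obtain $f_0\in\cF$ with
\[
f_0(\xi,0)=Q(1,0)\,(\xi^2-1)^2(\xi^2+1)^{d/2-2}\,,\qquad \nabla f_0(\pm1,0)=0\,.
\]
Fix $c\in\dR$ and consider $f=f_0+c\,\xi|\eta|^2+R|\eta|^2$. For some $R=R_0$ its Hessians at $(\pm1,0)$ are positive definite. For this $R$, the set $\{f\le0\}\setminus\{(\pm1,0)\}$ is compact and misses the axis $\eta=0$. The set therefore becomes empty when $R$ is increased sufficiently, and then $f$ is a tie. The term with $R$ does not affect $A'-B'$, while the term with $c$ adds $4c|\eta|^2$ to it. A large $c$ thus gives an uneven tie, and unevenness is an open condition.

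If $n=2$, then $A'-B'$ is a scalar. At any tie, in affine coordinates with $a,b=(\pm1,0)$, its derivative in the tangent direction $\xi\eta^2$ is nonzero. Its zero set is therefore null.

(b) Given a tie and a point $x$, choose an affine function $\ell$ with $\ell(x)=0$ and $\ell(a)\ne\ell(b)$. Adding a multiple of $\ell^3$ makes any linear function tangent to $\cM$, without changing its gradient at $x$. Hence $(x,f)\mapsto\nabla f(x)$ is a submersion on $\dR^n\times\cM$, and parametric transversality applies.
\end{proof}

\subsection{Branching}

Fix a trajectory method. We say that $f$ is {\em branching} if $H(\cdot,f)$ has a singular zero which is not an isolated zero.

\begin{lemma}[Branching]\label{lem:branch}
Let $f_0$ be a tie that is not branching.
\begin{itemize}
\item[(a)] The method is not uniformly exact.
\item[(b)] Suppose that the method is derived from a regularization and that all critical points of $f_0$ are nondegenerate. Then, in some neighbourhood of $f_0$, the method fails on every polynomial on one side of $\cM$.
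\end{itemize}
\end{lemma}
\begin{proof}
The non-isolated zeros of $H(\cdot,f_0)$ form a one-dimensional manifold that is closed in $Z$. If the component through $z_0(f_0)$ is a circle, then the trajectories of all nearby $f$ are nearby circles, and the method fails on all of them. Otherwise the trajectory of $f_0$ eventually leaves every compact subset of $Z$, and by (M3) we have $t\to0$ along it. We may assume this second case.

(a) Suppose that the method is uniformly exact. For every small $t$ we have $|x_f(t)-x^*(f)|<|a-b|/3$ for almost all $f$ near $f_0$, where $a,b$ are the minimizers of $f_0$. By Sard's theorem we can choose such a level $t$ that the trajectory of $f_0$ meets transversally. Then $x_f(t)\to x_{f_0}(t)$ as $f\to f_0$. Approaching from the two sides shows that $x_{f_0}(t)$ is within $|a-b|/3$ of both $a$ and $b$, which is impossible.

(b) The trajectory of $f_0$ has a limit point $(\bar x,0)$, and $\nabla f_0(\bar x)=0$. Apply the implicit function theorem with the continuous parameters $t\ge0$ and $f$. It gives a neighbourhood of $(\bar x,0)$ in which, for $f$ near $f_0$, the zeros of $\nabla_x\mu$ form a graph $x=\hat x(t,f)$, $0\le t<\delta$, with $\hat x$ continuous and $\nabla_x^2\mu$ invertible. The trajectory of $f_0$ meets this graph at arbitrarily late times. Since $t\to0$, it eventually runs down the graph. By continuous dependence, so do the trajectories of all nearby $f$, and Step~3 returns $\hat x(0,f)$. This point is close to $\bar x$, and $\bar x$ differs from at least one of $a$ and $b$. The method fails on the corresponding side.
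\end{proof}

By Lemmas~\ref{lem:ties} and~\ref{lem:branch}, almost every tie is branching if the method is uniformly exact, or if it is exact and derived from a regularization.

\subsection{The chord identity}
\label{sec:formal}

We would like to differentiate the singular zero with respect to the tie. The zero need not depend smoothly on the tie, but the next lemma provides an adequate substitute.

\begin{lemma}[Formal Solutions]\label{lem:formal}
Let $F:\Omega\times\cM\to\dR^k$ be smooth, where $\Omega$ is an open subset of a Euclidean space. Suppose that $F(\cdot,f)$ has a zero for every $f$ in a set $\cA\subset\cM$ that is not null. Then there exist $f_1\in\cA$ and a smooth map $p(\cdot)$, defined near $f_1$ in $\cM$, such that $F(p(f),f)$ has zero Taylor series at $f_1$.
\end{lemma}
\begin{proof}
Let $\Sigma:=\{(p,f): f\in\cA,\ F(p,f)=0\}$. Call a subset of $\Sigma$ {\em large} if its projection to $\cM$ is not null. Among the submanifolds $\Gamma$ of $\Omega\times\cM$ for which $\Gamma\cap\Sigma$ is large, choose one of least dimension.

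If $F|_\Gamma$ vanishes at a point to a finite order $r\ge1$, then, in a chart, some partial derivative of order $r-1$ of a component vanishes there and has nonzero gradient. Such points lie in countably many hypersurfaces of $\Gamma$. By minimality, those in $\Sigma$ do not form a large set. By Sard's theorem, neither do the critical points of the projection $\Gamma\to\cM$ that lie in $\Sigma$. So at some point of $\Gamma\cap\Sigma$ the projection is a submersion and $F|_\Gamma$ vanishes to infinite order. A local section through this point gives $p(\cdot)$.
\end{proof}

Now let $\cA$ be a non-null set of branching ties. For each $f\in\cA$ there are a point $z$ and unit vectors $\lambda\in\dR^N$ and $\zeta\in\dR^{N+1}$ such that, at $(z,f)$,
\begin{equation}\label{system}
H=0\,,\qquad \lambda^TD_zH=0\,,\qquad D_zH\,\zeta=0\,,\qquad \lambda^TD_z^2H[\zeta,\zeta]=0\,.
\end{equation}
To see this, take a singular zero $z$, other zeros $z_k\to z$, and a limit point $\zeta$ of $(z_k-z)/|z_k-z|$, and apply Taylor's formula to $H$ and $\lambda^TH$. Lemma~\ref{lem:formal} gives $f_1\in\cA$ and smooth maps $z,\lambda,\zeta$ that satisfy \eqref{system} and $|\lambda|^2=|\zeta|^2=1$ to infinite order at $f_1$.

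Let $\cR$ be the ring of formal power series in local coordinates of $\cM$ at $f_1$, and let $\dK$ be its field of fractions. We replace $f,a,b,z,\lambda,\zeta$, and all smooth functions of them, by their Taylor series. Then \eqref{system} holds exactly, and the chain rule remains valid. {\em In this setting all linear algebra is over $\dK$}, and $P$ and $\widehat P$ have their scalars extended to $\dK$.

A {\em vector field} $X$ is a $\dK$-linear combination of the coordinate derivatives. It acts on a polynomial through its coefficients, and on a linear functional through its values on a fixed real basis. Differentiating $f(a)=f(b)$, $\nabla f(a)=\nabla f(b)=0$ and $H(z,f)=0$ gives
\begin{gather}
C(Xf)=0\,,\qquad \nabla(Xf)(a)=-A\,Xa\,,\qquad \nabla(Xf)(b)=-B\,Xb\,,\label{diff-ab}\\
D_zH\,Xz+D_fH\,Xf=0\,.\label{diff-H}
\end{gather}
The map $X\mapsto Xf$ is injective. By comparing dimensions, it identifies the space of vector fields with $T:=\{g\in P:C(g)=0\}$.

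\begin{lemma}[Chord Identity]\label{lem:chord}
After $\lambda$ is multiplied by a unit of $\cR$, we have $\lambda^TD_fH=C$ on $P$. If the method is affine, then
\begin{equation}\label{chord}
\lambda^TH(z,\cdot)=C\quad\mbox{on }\widehat P\,.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{system} and \eqref{diff-H}, the functional $\lambda^TD_fH$ vanishes on $T$, so it equals $c\,C$ for some $c\in\dK$. Evaluating at a real polynomial $g$ for which $C(g)$ is a unit shows that $c\in\cR$. If $c$ vanished at $f_1$, then $\lambda$ would annihilate both $D_zH$ and $D_fH$ there, contrary to (M1). So we may divide $\lambda$ by $c$, which preserves \eqref{system}. In the affine case both sides of \eqref{chord} vanish at $f$, and $\widehat P=P\oplus\dK f$.
\end{proof}

\section{Univariate Polynomials}
\label{sec:uni}

Let $n=1$ and $Q=x^d$. Suppose that the kernel $\nu$ in \eqref{conv} is not a point mass. Then $\int(u+s)^{d-2}d\nu(s)\ge c\,(1+u^{d-2})$ for some $c>0$ and all $u$. Putting $u=x/t$ shows that $\mu_{xx}(\cdot,t,f)>0$ for all large $t$, locally uniformly in $f$. Choose such a level $t_0(f)$ continuously, and start at the minimizer of $\mu(\cdot,t_0(f),f)$. By Remark~\ref{rem:examples}, this defines a trajectory method, which we call the {\em method of $\nu$}.

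\begin{theorem}[Uniqueness of the Steklov Kernel]\label{thm:steklov}
Let $n=1$.
\begin{itemize}
\item[(a)] Suppose that a method derived from an affine regularization $\mu$ is exact. Then for almost every pair $a<b$ there exist $x$, $t$ and $c\neq0$ such that
\begin{equation}\label{contains}
\mu_x(x,t,f)=c\,\big(f(b)-f(a)\big)\quad\mbox{for all } f\in\cF\,.
\end{equation}
\item[(b)] The method of $\nu$ is exact if, and only if, the moments of $\nu$ of order at most $d-1$ are those of the uniform distribution on an interval. It is then uniformly exact.
\end{itemize}
In particular, the uniform distributions on intervals are the only kernels whose methods are exact in every degree.
\end{theorem}
\begin{proof}
(a) The map sending a tie to its minimizers $a<b$ is onto, as $(x-a)^2(x-b)^2(1+x^2)^{d/2-2}$ shows. It is a submersion by \eqref{diff-ab} and Lemma~\ref{lem:hermite}. If the pairs for which \eqref{contains} is impossible were not a null set, the branching ties lying over them would form a non-null set $\cA$. Evaluating \eqref{chord} at $f_1\in\cA$ would give \eqref{contains} for one of these pairs, a contradiction.

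(b) If the method is exact, then \eqref{contains} holds for some pair. By linearity,
\[
\int p(x+ts)\,d\nu(s)=c\int_a^bp(s)\,ds\quad\mbox{whenever }\deg p\le d-1\,.
\]
The choice $p=1$ gives $c=1/(b-a)$. So the moments in question are those of the uniform distribution on $[(a-x)/t,(b-x)/t]$.

The converse is the elementary argument behind the mountain climbing theorem~\cite{Whittaker1966,GooPacYap1989}. If the interval is $[s_1,s_2]$, then
\[
\mu_x(x,t,f)=\frac{f(x+s_2t)-f(x+s_1t)}{(s_2-s_1)\,t}\,.
\]
For almost every $f$, all zeros of $\mu_x$ are regular and the global minimizer $x^*$ is unique. At a zero, neither end of the window $[x+s_1t,x+s_2t]$ can be $x^*$. At the starting level, $\mu_x$ is increasing in $x$. It is negative when the right end is $x^*$, and positive when the left end is $x^*$. Hence the window contains $x^*$ at the start, and so along the whole trajectory. The trajectory is bounded and is not a circle, so $t\to0$ along it. Finally, $|x_f(t)-x^*|\le t\max\{|s_1|,|s_2|\}$.

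For the last statement, the mean and the variance determine the interval, and a compactly supported distribution is determined by its moments.
\end{proof}

\begin{remark}\rm
For $d=4$, the condition in (b) says that the third central moment vanishes, so every symmetric kernel works. For $d\ge6$ the kurtosis must be $9/5$, which excludes the Gaussian kernel (compare~\cite{Wang2023}). Our trajectories are continued through turning points in $t$, where the initial value problem of~\cite{AriBurKay2020} breaks down.
\end{remark}

\section{Multivariate Polynomials}
\label{sec:multi}

In this section $n\ge2$. Whenever a non-null set $\cA$ of branching ties is given, we work in the setting of Section~\ref{sec:formal} and put
\[
\sigma(X):=(Xa,Xb)\,,\qquad V:=\{X: Xz=0\}\,,\qquad S:=\sigma(V)\subset\dK^{2n}\,.
\]
By \eqref{diff-ab} and Lemma~\ref{lem:hermite}, $\sigma$ maps $T$ onto $\dK^{2n}$, and its kernel is
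\[
T_1:=\{g\in T:\nabla g(a)=\nabla g(b)=0\}\,.
\]
Since $z$ has $N+1$ components,
\begin{equation}\label{codim}
N+1\ \ge\ \codim_TV\ =\ 2n-\dim S+\codim_{T_1}(V\cap T_1)\,.
\end{equation}
Informally, $S$ consists of the directions in which the two minimizers can move while the singular zero stays fixed. We show next that, for an affine method, such directions are paid for by the last term of \eqref{codim}.

\subsection{Counting the equations}

For $\tau=(\alpha,\beta)$ and $\tilde\tau=(\tilde\alpha,\tilde\beta)$ in $\dK^{2n}$, and $g\in\widehat P$, define
\[
C_\tau(g):=\nabla g(a)\cdot\alpha-\nabla g(b)\cdot\beta\,,\qquad
q_g(\tau,\tilde\tau):=\nabla^2g(a)[\alpha,\tilde\alpha]-\nabla^2g(b)[\beta,\tilde\beta]\,.
\]
The chain rule and \eqref{diff-ab} give
\begin{equation}\label{rules}
XC=C_{\sigma(X)}\,,\quad (XC_\tau)(g)=C_{X\tau}(g)+q_g(\sigma(X),\tau)\,,\quad C_\tau(Xf)=-q_f(\sigma(X),\tau)\,.
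\end{equation}

Suppose that the method is affine. Let $E$ be the span of the $N$ functionals $H_i(z,\cdot)$ on $\widehat P$. It contains $C$, by Lemma~\ref{lem:chord}. Its members vanish at $f$ and on $V$, by \eqref{system} and \eqref{diff-H}. Every $X\in V$ annihilates the generators $H_i(z,\cdot)$, and so $XE\subset E$. Put $S_E:=\{\tau:C_\tau\in E\}$. The first two rules in \eqref{rules} now show that $S\subset S_E$ and
\begin{equation}\label{isotropy}
q_g(S,S_E)=0\quad\mbox{for } g=f\ \mbox{ and for all } g\in V\cap T_1\,.
\end{equation}

\begin{proposition}[Lower Bound]\label{prop:lower}
Suppose that the branching ties of an affine method are not a null set. Then $N\ge2n-1$ if $d\ge6$, and $N\ge2n-2$ if $d=4$.
\end{proposition}
\begin{proof}
Let $\rho$ be the dimension of the space of quadratic forms $\{q_g|_S:g\in T_1\}$. By \eqref{isotropy}, the last term in \eqref{codim} is at least $\rho$.

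If $d\ge6$, then by Lemma~\ref{lem:hermite} the two Hessians of $g\in T_1$ are arbitrary. The forms $q_g$ thus include the squares of all $2n$ coordinates. Some $\dim S$ of these coordinates are independent on $S$, and so are their squares. Hence $\rho\ge\dim S$, and $N+1\ge2n$.

Let $d=4$. Choose affine coordinates $(\xi,\eta_1,\dots,\eta_{n-1})$, defined over $\cR$, in which $a=(1,0)$ and $b=(-1,0)$. Write $\alpha=(\alpha_0,\alpha')$ and $\beta=(\beta_0,\beta')$ accordingly. The cubics $(1+\xi)\eta_i^2$, $(1-\xi)\eta_i^2$ and $(\xi^2-1)\eta_i$ belong to $T_1$. Their forms $q_g(\tau,\tau)$ are, respectively,
\begin{equation}\label{forms}
4\alpha_i^2\,,\qquad -4\beta_i^2\,,\qquad 4(\alpha_0\alpha_i+\beta_0\beta_i)\qquad(1\le i\le n-1)\,.
\end{equation}
Let $S_0:=\{\tau\in S:\alpha'=\beta'=0\}$. The squares in \eqref{forms} span a space of dimension at least $\dim S-\dim S_0$ on $S$. On the line $\eta=0$ we have $f=f(a)+Q(h)(\xi^2-1)^2$, so
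\begin{equation}\label{long}
q_f(\tau,\tau)=8\,Q(h)\,(\alpha_0^2-\beta_0^2)\quad\mbox{when }\alpha'=\beta'=0\,.
\end{equation}
As $q_f$ vanishes on $S$, it follows that $\dim S_0\le1$. Therefore
\begin{equation}\label{chain}
N+1\ \ge\ \codim_TV\ \ge\ 2n-\dim S+\rho\ \ge\ 2n-\dim S_0\ \ge\ 2n-1\,,
\end{equation}
as required.
\end{proof}

\subsection{Quartic polynomials}

\begin{proposition}[Borderline Case]\label{prop:border}
Let $d=4$. Suppose that an affine method with $N=2n-2$ equations has a non-null set $\cA$ of uneven branching ties. Then $n=2$, and the method is not derived from a regularization.
\end{proposition}
\begin{proof}
Equality holds throughout \eqref{chain}. Thus $X\mapsto Xz$ is onto $\dK^{N+1}$, $\dim S_0=1$, and every form $q_g|_S$ with $g\in T_1$ is a combination of the squares in \eqref{forms}.

We will twice use the following fact. A quadratic form over $\cR$ that is definite at $f_1$ does not vanish at any nonzero vector over $\dK$. To verify it, clear denominators and look at the terms of lowest degree.

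{\sc Step 1:} {\em $S_0$ is spanned by $\tau_0:=(h,-h)$.} By \eqref{long}, the only alternative is $(h,h)$. In that case some $X\in V$ has $Xa=Xb=h$, and hence $Xh=0$. Then $X^3C\in E$, but
\[
(X^3C)(f)=\partial_h^3f(a)-\partial_h^3f(b)=48\,Q(h)\ne0\,,
\]
a contradiction.

{\sc Step 2:} {\em $V=\sigma^{-1}(\dK\tau_0)$.} Put
\[
U:=\{\tau:q_f(\tau_0,\tau)=0\}\,,\qquad S^*:=\{\tau\in U:\alpha'=\beta'\}\,.
\]
The map $\tau\mapsto(\alpha',\beta')$ sends $U$ onto $\dK^{2n-2}$ with kernel $\dK\tau_0$. Hence $\dim S^*=n$. We have $A[h,h]=B[h,h]$, and $A[h,\alpha]=-B[h,\beta]$ on $U$. So \eqref{schur} gives
\begin{equation}\label{reduced}
q_f(\tau,\tau)=A'(\alpha')-B'(\beta')\quad\mbox{for }\tau\in U\,.
\end{equation}
For $g=(\xi^2-1)\eta_i$ we have
\begin{equation}\label{mixed}
q_g(\tau_0,\tau)=2(\alpha_i-\beta_i)\,.
\end{equation}
This vanishes for $\tau\in S$, because $q_g|_S$ is a combination of the squares in \eqref{forms}. Together with \eqref{isotropy}, this shows that $S\subset S^*$. Since $q_f$ vanishes on $S$ and $A'-B'$ is definite at $f_1$, \eqref{reduced} forces $S=\dK\tau_0$. Now \eqref{codim} gives $T_1\subset V$, and the claim follows.

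{\sc Step 3:} {\em $n\le3$, and $S_E=S^*$ if $n=3$.} The members of $E$ vanish on $T_1\oplus\dK f$. The annihilator of this space has dimension $2n+1$ and is spanned by $C$ and the $C_\tau$. Hence $\dim E=1+\dim S_E$. As $X\mapsto Xz$ is onto, \eqref{diff-H} shows that the range of $D_zH$ lies in that of $D_fH$. By (M1), $D_fH$ is therefore onto, and $\dim E=N$. So $\dim S_E=2n-3$. On the other hand, \eqref{isotropy} now holds for all $g\in T_1$, and with \eqref{mixed} it gives $S_E\subset S^*$. Thus $2n-3\le n$, with $S_E=S^*$ in the case of equality.

{\sc Step 4:} {\em $n\ne3$.} Suppose that $n=3$. Choose a vector field $Y$ with $Yz=\zeta$, and write $\sigma(Y)=\tau=(\alpha,\beta)$. By \eqref{diff-H} and \eqref{system}, $H(z,Yf)=0$. So $E$ vanishes at $Yf$, and the third rule in \eqref{rules} gives $q_f(\tau,S^*)=0$.

Apply $Y$ to the identity $\lambda^TD_zH(z,f)=0$ and multiply by $\zeta$. In view of \eqref{system}, what remains is $\lambda^TD_zH(z,Yf)\,\zeta=0$. Next apply $Y$ to \eqref{chord} and evaluate at $Yf$. This yields
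\[
-q_f(\tau,\tau)=(YC)(Yf)=(Y\lambda)^TH(z,Yf)+\lambda^TD_zH(z,Yf)\,\zeta=0\,.
\]
Since $\tau_0\in S^*$, we have $\tau\in U$. Regard $A'$ and $B'$ as matrices. By \eqref{reduced}, the relation $q_f(\tau,S^*)=0$ means that $A'\alpha'=B'\beta'=:u$. Then
\[
0=q_f(\tau,\tau)=u^T\big(A'^{-1}-B'^{-1}\big)u\,.
\]
This form is definite at $f_1$, because inversion reverses the order of positive definite matrices. So $u=0$ and $\tau\in\dK\tau_0$. By Step~2, $Y\in V$, which contradicts $Yz=\zeta\ne0$.

{\sc Step 5:} {\em $H$ is not a gradient.} Now $n=N=2$. Let $e_k(g):=\partial_h^kg(m)$. On quartics, $C=2e_1+e_3/3$. A field $X\in V$ with $\sigma(X)=\tau_0$ has $Xm=0$ and $Xh=h$, so $XC=2e_1+e_3$. Hence $e_1,e_3$ is a basis of $E$, and we can write
\[
H_i(z,\cdot)=c_i\,e_1+c_i'\,e_3\quad(i=1,2)\,,\qquad(c_1,c_2)\ne0\,.
\]
Suppose that $H=\nabla_x\mu$. Choose $X_1$ and $X_2$ such that $X_iz$ is the unit vector in the direction $x_i$. Equality of mixed derivatives gives $X_1H_2(z,\cdot)=X_2H_1(z,\cdot)$. Restrict this identity to polynomials of degree at most two, on which $e_3$ and its derivatives vanish. With $Y:=c_2X_1-c_1X_2$, we find that
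\[
(Ye_1)(g)=\nabla g(m)\cdot Yh+\nabla^2g(m)[h,Ym]
\]
is a fixed multiple of $\nabla g(m)\cdot h$ for all such $g$. Thus $Ym=0$ and $Yh\in\dK h$, that is, $\sigma(Y)\in\dK\tau_0$. By Step~2, $Yz=0$. But $Yz=(c_2,-c_1,0)\ne0$.
\end{proof}

\subsection{Failure of affine regularizations}

\begin{theorem}[No Multivariate Regularization]\label{thm:none}
Let $n\ge2$, let $d\ge4$ be even, and let $Q$ be any positive definite form of degree $d$. Every trajectory method derived from an affine regularization fails on a nonempty open subset of $\cF$. More precisely, almost every tie has a neighbourhood in which the method fails on every polynomial on one side of $\cM$.
\end{theorem}
\begin{proof}
Here $N=n$. Suppose that the branching ties are not a null set. Proposition~\ref{prop:lower} leaves only the case $d=4$, $n=2$. In that case almost every tie is uneven, by Lemma~\ref{lem:ties}(a), and Proposition~\ref{prop:border} gives a contradiction. So almost no tie is branching. Lemmas~\ref{lem:ties} and~\ref{lem:branch}(b) complete the proof.
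\end{proof}

No uniformity is assumed in Theorem~\ref{thm:none}. Close to a typical tie, an affine regularization chooses between the two candidates no better than a coin toss does.

\subsection{Nonlinear methods}

We say that a method {\em uses $M$ measurements} if $H(z,f)=\Theta(z,L(z,f))$, where $L:Z\times\cF\to\dR^M$ is smooth and affine in $f$, and $\Theta$ is an arbitrary smooth map. For example, $L$ may list the values, gradients and Hessians of several smoothings of $f$ at several points.

\begin{theorem}[Measurements]\label{thm:nonlinear}
Suppose that a method with $N\le2n-2$ equations uses $M$ measurements. Suppose also that it is uniformly exact, or that it is exact and derived from a regularization. Then
\[
M\ \ge\ \binom{d/2-1+r}{r}\,,\qquad\mbox{where } r:=n-\lceil N/2\rceil\ge1\,.
\]
In particular, no fixed number of measurements suffices in all degrees.
\end{theorem}
\begin{proof}
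Almost every tie is branching, so the setting of this section is available. Let $E_L$ be the span of the $M$ rows of $D_fL$, regarded as functionals on $P$. These rows depend on $z$ only, so $XE_L\subset E_L$ for $X\in V$. By Lemma~\ref{lem:chord} and the chain rule, $C\in E_L$.

By \eqref{codim}, $\dim S\ge2n-N-1$. So one of the two projections of $S$ to $\dK^n$ has dimension at least $r$. Say that $X_1,\dots,X_r\in V$ are such that $X_1a,\dots,X_ra$ are independent. Put $j:=d/2-1$. The functionals
\[
X_1^{k_1}\cdots X_r^{k_r}C\,,\qquad k_1+\dots+k_r\le j\,,
\]
belong to $E_L$. Each is a combination of derivatives of order at most $j$ at $a$ and $b$, and its part of highest order at $a$ is $\partial_{X_1a}^{k_1}\cdots\partial_{X_ra}^{k_r}$. These leading parts are independent. By Lemma~\ref{lem:hermite}, the $\binom{j+r}{r}$ functionals are therefore independent on $P$.
\end{proof}

\section{Trajectory Methods with the Fewest Equations}
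\label{sec:fewest}

We now show that the lower bounds for affine methods are attained. We build small systems that send a trajectory left or right according to a sign, and join them in a tree. Making a homotopy path carry out a computation is an idea familiar from complexity theory~\cite{GolPapSav2013}.

\subsection{Switches}

Let $\dB$ be the closed unit ball of $\dR^{N+1}$, with coordinates $(u,v,w)\in\dR\times\dR\times\dR^{N-1}$, and let $G_0(u,v,w):=(uv,w)$.

\begin{definition}\rm
A {\em switch} is a smooth map $G:\dB\times\cF\to\dR^N$ that is affine in $f$, satisfies (M1), and equals $G_0$ on a fixed neighbourhood of $\partial\dB$.
\end{definition}

For almost every $f$, all zeros of $G(\cdot,f)$ are regular. The zero curves are then oriented by the sign of the determinant formed from $D_zG$ and the tangent vector. Near $\partial\dB$ this orientation is, up to a common sign, that of the field $(-u,v,0)$, which points inward at $(\pm1,0,0)$ and outward at $(0,\pm1,0)$. So the curve entering at $(1,0,0)$ leaves at $(0,\omega,0)$, where $\omega=\omega_G(f)\in\{-1,1\}$.

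Fix a smooth function $\chi\ge0$ on $\dB$ that equals $1$ near the origin and $0$ near $\partial\dB$.

\begin{lemma}[Linear Switch]\label{lem:linear}
For every $N\ge1$ and every nonconstant affine function $\ell$ on $\cF$, there is a switch with $\omega_G=-\sgn\ell$ almost everywhere.
\end{lemma}
\begin{proof}
Take $G=(uv+\chi\,\ell(f),\,w)$. Where $\chi>0$, the derivatives in $f$ and $w$ give (M1). Where $\chi=0$, we have $d\chi=0$, and the zeros are regular zeros of $G_0$. If $\ell(f)>0$, the first component is positive on the line $u=v$ of the plane $w=0$. This line separates $(1,0)$ from $(0,1)$, so $\omega=-1$. If $\ell(f)<0$, the first component is negative on the line $u=-v$, so $\omega=1$.
\end{proof}

\begin{lemma}[Comparison Switch]\label{lem:compare}
Suppose that $N\ge2n-1$, or that $(n,d,N)=(2,4,2)$. Let $a\ne b$ be two of the global minimizers of some $f_0\in\cF^\circ$, and define $\Delta$ near $f_0$ as in Section~\ref{sec:ties}. Then there is a switch for which $\omega_G\cdot\sgn\Delta$ is almost everywhere constant near $f_0$.
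\end{lemma}
\begin{proof}
Extra equations $w_i=0$ can always be appended, so we consider only the least $N$.

{\sc Step 1:} We find a smooth system $(\Phi,W):\dR^{N+1}\times\cF\to\dR\times\dR^{N-1}$, affine in $f$, and a zero $\bar z$ of it for $f=f_0$, with three properties.
\begin{itemize}
\item[(i)] $D_f(\Phi,W)$ is onto at $\bar z$.
\item[(ii)] For $f=f_0$, $D_zW$ is onto at $\bar z$, and the restriction of $\Phi$ to the surface $W=0$ has a nondegenerate saddle there.
\item[(iii)] As $f\to f_0$ with $\Delta(f)=0$, the system has a singular zero tending to $\bar z$.
\end{itemize}
For $N=2n-1$, take $z=(x,x')\in\dR^{2n}$, $\bar z=(a,b)$ and
\[
\Phi=f(x)-f(x')\,,\qquad W=\big(\partial_if(x),\,\partial_if(x')\big)_{2\le i\le n}\,.
\]
Property (i) follows from Lemma~\ref{lem:hermite}. As the Hessians are positive definite, $D_zW$ is onto, and $W=0$ is locally the product of a curve through $a$ and a curve through $b$. On each curve $f_0$ has a nondegenerate minimum, which gives (ii). The point $(a(f),b(f))$ gives (iii).

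For $(n,d,N)=(2,4,2)$, make $a-b$ a positive multiple of $(1,0)$ by a linear change of variables. Take $z=(x,\theta)\in\dR^3$, $e=(1,\theta)$, $\bar z=((a+b)/2,0)$ and
\[
\Phi=\partial_ef(x)\,,\qquad W=\partial_e^3f(x)\,.
\]
Property (i) is clear. The derivative of $W$ along $e$ is $24\,Q(e)>0$. So each line with direction $e$ carries exactly one point $x$ with $W=0$, and the surface $W=0$ is parametrized by lines. On such a line,
\[
f(x+se)=f(x)+\Phi\,s+c_2\,s^2+Q(e)\,s^4\,.
\]
At $(\bar z,f_0)$ we have $\Phi=0$ and $c_2<0$. Nearby, this quartic has two local minimizers $s_-<0<s_+$. Let $\Psi$ be its value at $s_+$ minus its value at $s_-$. As a function of the coefficients, $\Psi$ vanishes when $\Phi=0$, and $\partial\Psi/\partial\Phi=s_+-s_->0$. Thus $\Psi$ is $\Phi$ times a smooth positive function. Suppose that $\Delta(f)=0$, and use as coordinates of a line its vertical offsets $\alpha$ and $\beta$ from $a(f)$ and $b(f)$. Then
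\[
\Psi=c_a\,\alpha^2-c_b\,\beta^2+O\big(|\alpha|^3+|\beta|^3\big)\,,\qquad c_a,c_b>0\,,
\]
which proves (ii) and (iii).

{\sc Step 2:} By (ii) and the Morse lemma, there are coordinates $(u,v,w)$ at $\bar z$ in which $W(\cdot,f_0)=w$ and $\Phi(\cdot,f_0)=uv+c(z)\cdot w$, with $c$ smooth. Replace $\Phi$ by $\Phi-c(z)\cdot W$, and rescale the coordinates and the components. We obtain a system $\widetilde G$ on $\dB\times\cF$, affine in $f$, such that $\widetilde G(\cdot,f_0)=G_0$, the derivative $D_f\widetilde G$ is onto throughout $\dB$, and (iii) still holds. Then
\[
G:=G_0+\chi\,(\widetilde G-G_0)
\]
is a switch. Condition (M1) is checked separately where $\chi>0$ and where $\chi=0$, as in Lemma~\ref{lem:linear}.

For $f$ near $f_0$, the last $N-1$ equations determine $w$ as a function of $(u,v)$. The first component of $G$ then becomes a function $\phi_f(u,v)$ that is $C^2$-close to $uv$. It has a single critical point, near the origin. Let $\kappa(f)$ be the critical value. The derivative of $\kappa$ at $f_0$ is the first row of $D_f\widetilde G$ at the origin, and is nonzero. By (iii), $\kappa$ vanishes where $\Delta$ does. Since $\Delta$ also has nonzero derivative, $\kappa/\Delta$ has a constant sign near $f_0$.

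On the line through the critical point with direction $(1,1)$, the function $\phi_f$ is convex, so $\phi_f\ge\kappa$ there. On the line with direction $(1,-1)$ it is concave, so $\phi_f\le\kappa$. The separation argument of Lemma~\ref{lem:linear} gives $\omega_G=-\sgn\kappa$.
\end{proof}

\subsection{The least number of equations}

\begin{theorem}[Number of Equations]\label{thm:count}
Let $n\ge1$, let $d\ge4$ be even, and let $Q$ be any positive definite form of degree $d$. A uniformly exact affine trajectory method with $N$ equations exists if, and only if,
\[
N\ge2n-1\qquad\mbox{or}\qquad(n,d,N)=(2,4,2)\,.
\]
\end{theorem}
\begin{proof}
Necessity is trivial for $n=1$. For $n\ge2$, every tie is branching by Lemma~\ref{lem:branch}(a), and the uneven ties are not a null set by Lemma~\ref{lem:ties}(a). So Propositions~\ref{prop:lower} and~\ref{prop:border} apply. We prove sufficiency in three steps.

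{\sc Step 1:} {\em A list of switches.} Let $f_0\in\cF^\circ$ have the global minimizers $a_1,\dots,a_r$. Choose an open neighbourhood $\cU$ of $f_0$ on which all global minimizers are among the continuations $a_i(f)$, and on which Lemma~\ref{lem:compare} holds for every pair of them. Countably many such sets $\cU$ cover $\cF^\circ$. Form one sequence $G_1,G_2,\dots$ consisting of their comparison switches, together with the linear switches for all functions ``a coefficient of $f-Q$ minus a rational number''.

Let $\cF'$ be the set of those $f$ that have a unique global minimizer and avoid the exceptional null sets of all these switches. Its complement is null.

{\sc Step 2:} {\em The equations.} In the half-plane $\{(y_1,t):t>0\}$ draw the line $y_1=0$. At height $1/2$, cross it transversally by an arch, that is, a smooth $\cap$-shaped curve whose two legs descend to $t=0$. Inductively, at height $2^{-k}$, cross each leg of each arch of generation $k-1$ by a narrow arch that meets nothing else. Keep all arches in the strip $|y_1|<1$.

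Take a smooth defining function with nonzero gradient along each curve. For an arch of generation $k$, choose it equal to $1$ for $t\ge2^{1-k}$. The product $\psi$ of these functions is locally finite. Its zeros are regular, except for nondegenerate saddles at the crossings. Put $H_0:=(\psi,y_2,\dots,y_N)$.

By the Morse lemma, each crossing has a small closed neighbourhood in $Z$ with a chart onto $\dB$ in which $H_0=DG_0$, for a constant invertible diagonal matrix $D$. We arrange that the strand arriving from above is the positive $u$-axis, so that the arch is the $v$-axis. We take these neighbourhoods disjoint, and inside $\{|y|<1,\ t<2^{1-k}\}$ for generation $k$. In every neighbourhood of generation $k$, replace $DG_0$ by $DG_k$.

The resulting map $H$ is smooth and affine in $f$. With $z_0=(0,1)$, it satisfies (M1)--(M3). For $f\in\cF'$, the trajectory visits one crossing of each generation, and $t\to0$ along it. The crossing of generation $k+1$ records the signs $\omega_{G_1}(f),\dots,\omega_{G_k}(f)$. Until it gets there, the trajectory stays above a level $\delta_k>0$ that does not depend on $f$.

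{\sc Step 3:} {\em The output.} To each crossing assign the point $x^*(g)$, for some $g\in\cF'$ whose trajectory visits it. Assign $0$ if there is no such $g$. Let $\pi$ take this value on the neighbourhood of the crossing, and interpolate linearly along the strands joining consecutive crossings. Extend $\pi$ to $Z$ by Tietze's theorem.

Fix $\bar f\in\cF^\circ$ and $\varepsilon>0$. Choose an open box with rational faces that contains $\bar f$ and lies in one of the sets $\cU$, so small that each $a_i(\cdot)$ varies by less than $\varepsilon$ on it. Choose $k$ so that $G_1,\dots,G_k$ include the switches of the faces of the box and those of $\cU$.

Let $f\in\cF'$ lie in the box, and let $g\in\cF'$ have the same first $k$ signs. Then $g$ lies in the box too, and the same index $i$ gives the global minimizer of $f$ and of $g$. Hence $|x^*(g)-x^*(f)|<\varepsilon$. From the crossing of generation $k+1$ onwards, $\pi$ is therefore within $\varepsilon$ of $x^*(f)$ along the trajectory of $f$. Thus $|x_f(t)-x^*(f)|<\varepsilon$ for $t<\delta_k$. A compact subset of $\cF^\circ$ is covered by finitely many such boxes, so the method is uniformly exact.
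\end{proof}

For $d=2$, the definitions still make sense, and the system $\nabla f(x)=0$ is a uniformly exact affine method. We obtain the following.

\begin{corollary}[Hilbert's Cases]
Let $d\ge2$ be even. A uniformly exact affine trajectory method with $n$ equations exists if, and only if, $n=1$, or $d=2$, or $(n,d)=(2,4)$.
\end{corollary}

These are exactly the cases in which every nonnegative polynomial is a sum of squares~\cite{Hilbert1888}. Our proof makes no use of sums of squares.

\begin{remark}\rm
Uniformity cannot be omitted from Theorem~\ref{thm:count}. With linear switches alone, the same construction gives an exact method with one equation, for any $n$. It simply reads the coefficients of $f$ to greater and greater precision, and it postpones the choice between two minimizers indefinitely as $f$ approaches a tie.
\end{remark}

\section{Conclusion}

An affine trajectory method can choose reliably between two competing minimizers only if its equations contain the exact difference of their values. In one variable, this requirement singles out the Steklov kernel. In several variables, no affine regularization can meet it. For such regularizations, the multivariate extension sought in~\cite{AriBurKay2020} can have a convergence guarantee only on restricted classes of objectives. For general affine methods, the requirement costs exactly $2n-1$ equations, or two for bivariate quartics.

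Some questions remain. The output map in Theorem~\ref{thm:count} is an infinite table, and it would be valuable to have an explicit system with two equations for bivariate quartics. We do not know whether such a system can reduce to $\nabla f(x)=0$ at $t=0$; by Theorem~\ref{thm:none}, it could not come from a regularization. It would also be interesting to know which proper subfamilies of $\cF$ admit an exact affine regularization, and whether the coincidence with Hilbert's cases has a direct explanation.

\end{document}
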